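# How fair is Geometric Repair? Fractional regularity along Wasserstein geodesics

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Repair reduces the bias of a data set by moving two protected groups a fraction $\lambda$ of the way to their Wasserstein barycenter. What a classifier can still learn about the protected attribute is measured in total variation, and this depends on the smoothness of the barycenter. We prove that optimal transport loses no order of fractional smoothness. If two bounded densities on $\mathbb R^d$ have square roots with $\alpha\in(0,1]$ derivatives in $L^2$, then every density on the geodesic between them has $\alpha$ derivatives in $L^2$. The densities may jump or vanish, their supports need not be convex or connected, and the transport map may be discontinuous. For bounded features, we deduce that the worst-case total variation distance left by Geometric Repair is of exact order $(1-\lambda)^\alpha$ in every dimension. We also show that, for $d\ge2$, bounds in $BV$ do not pass to the barycenter and do not give a linear rate. The main proof uses the parabolic Monge–Ampère flow to smooth a transport plan.

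**Keywords:** Fairness in Machine Learning, Geometric Repair, Wasserstein barycenter, Besov regularity.

## 1 Introduction

An institution that releases data often has no control over the classifiers that will be trained on it. One remedy against discrimination is to transform the data so that the protected attribute becomes hard to recover. Feldman et al. [14] sent the groups to a common distribution, and introduced *Geometric Repair*, which stops after a fraction $\lambda$ of the displacement. Del Barrio, Gamboa, Gordaliza and Loubes [11] formulated this procedure in $\mathbb R^d$ with the Wasserstein barycenter as target. The procedure is deterministic, and the same geodesics give optimal trade-offs when unfairness is measured in Wasserstein distance [8, 25].

Protection against all classifiers, however, is a matter of total variation. The bound on this distance obtained in [11] for Geometric Repair does not improve with $\lambda$. This led its authors to propose *Random Repair*, for which the distance is at most $1-\lambda$. Later methods build total variation into the optimization problem [13, 27]. Here we return to the original procedure and ask how fast it becomes fair as $\lambda\to1$.

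The two repaired distributions are small deformations of the barycenter, so the answer depends on the smoothness of its density. That density is a function of the Hessian of the Brenier potential, and the available results on it are of four kinds.

- Integrability and upper bounds pass from the marginals to the barycenter [1, 4, 20]. They do not limit oscillations.
- Regularity of the Hessian is known under convexity assumptions. Caffarelli's theory treats positive Hölder densities on convex domains [5], and Kolesnikov's Sobolev estimates treat a uniformly log-concave target [19]. Without convexity, partial regularity gives smoothness outside a closed null set [15], but no global estimate.
- Chizat et al. [7, Proposition 1] bound the integrated Fisher information of a geodesic, assuming bounds on the derivatives of the potential. Recent work treats functional inequalities along geodesics [16] and barycenters on the line [28].
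- Penalized barycenters satisfy Sobolev or $BV$ bounds that come from the penalty [6, 26].

Our main result, Theorem 3.1, bounds the $L^2$ modulus of continuity of the unpenalized barycenter of two bounded densities by their Hellinger moduli. We know of no earlier fractional estimate of this kind for $d\ge2$, even for uniform laws on two smooth nonconvex domains. Theorem 4.2 then gives the exact rate of Geometric Repair on every smoothness class of order $\alpha\le1$.

Section 2 recalls the link between fairness and total variation. Section 3 presents the regularity theorem and the two estimates behind it. Section 4 applies it to partial repair. All proofs are in the Appendix.

## 2 Assessing the fairness of repaired data

Let $X\in\mathbb R^d$ be the features and $S\in\{0,1\}$ the protected attribute. Put $\pi_s=\mathbb P(S=s)\in(0,1)$ and $\mu_s=\mathcal L(X\mid S=s)$. A repair replaces $X$ by a variable $\tilde X$ with conditional laws $\tilde\mu_0,\tilde\mu_1$. For a classifier $g:\mathbb R^d\to\{0,1\}$, write
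$$a(g)=\mathbb P(g(\tilde X)=1\mid S=0),\qquad b(g)=\mathbb P(g(\tilde X)=1\mid S=1).$$
Its Balanced Error Rate is $BER=(a(g)+1-b(g))/2$. When $b(g)>0$, its Disparate Impact is $DI=a(g)/b(g)$.

Since $\sup_g(b(g)-a(g))=d_{TV}(\tilde\mu_0,\tilde\mu_1)$, we have, as in [11, Section 2],
$$\min_g BER=\frac{1-d_{TV}(\tilde\mu_0,\tilde\mu_1)}2,\qquad DI\ge1-\frac{d_{TV}(\tilde\mu_0,\tilde\mu_1)}{b(g)}.\tag{2.1}$$
In particular, the rule $DI\ge4/5$ holds for every classifier with $b(g)\ge5\,d_{TV}(\tilde\mu_0,\tilde\mu_1)$.

## 3 Smoothness of the Wasserstein barycenter

### 3.1 Wasserstein geodesics and moduli of continuity

Suppose that $\mu_0,\mu_1$ have finite second moments and densities $\rho_0,\rho_1$. Let $(X_0,X_1)$ be their optimal coupling for the quadratic cost, which is unique [24]. For $t\in(0,1)$, the law of $(1-t)X_0+tX_1$ is their barycenter with weights $1-t$ and $t$. It has a density $\rho_t$, which is bounded if $\rho_0$ and $\rho_1$ are [20].

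We measure the smoothness of the data by
$$\omega(r)=\sum_{s=0,1}\ \sup_{|h|\le r}\big\|\sqrt{\rho_s(\cdot+h)}-\sqrt{\rho_s}\big\|_2,\qquad \Omega(r)=\Big(\int_0^r\omega(r')^2\,\frac{dr'}{r'}\Big)^{1/2}.$$
The triangle inequality gives $\omega(kr)\le(1+k)\omega(r)$ for all $k>0$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d$ and $t$.

**Theorem 3.1.** *If $\rho_0,\rho_1\le M$, then for every $t\in(0,1)$ and $h\in\mathbb R^d$,*
$$\|\rho_t(\cdot+h)-\rho_t\|_2\le C\sqrt M\;\Omega(|h|).$$

If $\omega(r)\le K r^\alpha$, then $\Omega(r)\le Kr^\alpha/\sqrt{2\alpha}$, so the exponent is preserved. Moreover, by Fubini's theorem,
$$\int_0^\infty\Omega(r)^2r^{-1-2\alpha}\,dr=\frac1{2\alpha}\int_0^\infty\omega(r)^2r^{-1-2\alpha}\,dr .$$
The description of Besov spaces by differences thus gives the following.

**Corollary 3.2.** *Let $0<\alpha<1$ and let $\rho_0,\rho_1$ be bounded. If $\sqrt{\rho_0}$ and $\sqrt{\rho_1}$ belong to $H^\alpha(\mathbb R^d)$, so does $\rho_t$. The same holds for $B^\alpha_{2,\infty}(\mathbb R^d)$.*

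**Example 3.1.** For a density of bounded variation,
$$\|\sqrt{\rho(\cdot+h)}-\sqrt\rho\|_2^2\le\|\rho(\cdot+h)-\rho\|_1\le|h|\,|D\rho|(\mathbb R^d).$$
Hence the barycenter of two bounded $BV$ densities lies in $B^{1/2}_{2,\infty}$. This covers histograms, uniform laws on sets of finite perimeter, and finite mixtures of log-concave laws. The exponent $1/2$ cannot be raised, as two translates of the uniform law on a cube show.

### 3.2 Smoothing a transport plan

The usual approach to Theorem 3.1 would be nonlinear interpolation [23]: mollify the marginals, estimate the new barycenter, and compare it with the old one. Preserving the exponent in this way calls for Lipschitz stability, whereas optimal maps are in general only Hölder stable [12].

We therefore do not solve the transport problem for the mollified marginals. We start from the original plan and let it relax towards them for a time at most $r^2$, where $r$ is the scale of mollification.

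It is convenient to work on a torus $\mathbb T=\mathbb R^d/L\mathbb Z^d$, with constants independent of $L$. Call $\varphi$ *admissible* if $\varphi-|x|^2/2$ is smooth and periodic and $A=D^2\varphi$ is positive definite. Following Minty [21], parametrize the graph $y=\nabla\varphi(x)$ by
$$z=(1-t)x+ty.$$
Then $x(z)$ and $y(z)$ are diffeomorphisms of $\mathbb T$. Define
$$Q=(1-t)Dx=(1-t)\big((1-t)I+tA\big)^{-1},\qquad P=t\,Dy=I-Q.$$
These matrices are symmetric and positive definite. They commute, and
$$(PQ)^{-1}=P^{-1}+Q^{-1}.\tag{3.1}$$
For a positive definite matrix $B$, write $|\xi|_B^2=\xi\cdot B\xi$.

**Lemma 3.3.** *For every admissible $\varphi$ and every smooth positive function $m(z)$ on $\mathbb T$,*
$$\int\frac{|\nabla m|^2}m\le4d^2\int m\Big(\Big|\nabla\log\frac m{\det Q}\Big|^2_{Q^{-1}}+\Big|\nabla\log\frac m{\det P}\Big|^2_{P^{-1}}\Big).$$

Up to constant factors, $m/\det Q$ and $m/\det P$ are the densities of $x_\sharp m$ and $y_\sharp m$. Their ordinary Fisher informations would involve the larger weights $Q^{-2}$ and $P^{-2}$. The smaller weights are essential, because by (3.1) their sum is exactly the weight in the dissipation of the flow.

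Let $\gamma_r$ be the Gaussian kernel with covariance $r^2I$, and let $\mathcal I(f)=\int|\nabla f|^2/f$.

**Proposition 3.4.** *Let $\rho_0,\rho_1,f_0,f_1$ be smooth positive probability densities on $\mathbb T$, all bounded by $M$. Let $\varphi$ be admissible with $(\nabla\varphi)_\sharp\rho_0=\rho_1$, and set*
$$\rho_t=\big((1-t)\mathrm{Id}+t\nabla\varphi\big)_\sharp\rho_0,\qquad\delta=\sum_{s=0,1}\|\sqrt{\rho_s}-\sqrt{f_s}\|_2 .$$
*Then, for every $r>0$,*
$$\|\nabla(\gamma_r*\rho_t)\|_2^2\le CM\Big(\frac{\delta^2}{r^2}+\mathcal I(f_0)+\mathcal I(f_1)\Big).$$

No derivative of $\rho_0$, $\rho_1$ or $\varphi$ appears on the right, so the estimate passes to rough data.

The flow is the parabolic optimal transport equation of [17, 18]. It is also a scaling limit of the Sinkhorn algorithm [3], and its dissipation of relative entropy is studied in [10]. We need the following known fact (see [3, 17]), whose short proof we recall in the Appendix.

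**Lemma 3.5.** *Let $f_0,f_1$ be smooth and positive on $\mathbb T$. For every admissible initial potential, the equation*
$$t(1-t)\,\partial_\tau\varphi=\log\frac{f_1(\nabla\varphi)\det D^2\varphi}{f_0}\tag{3.2}$$
*has a smooth solution that is admissible for all $\tau\ge0$.*

## 4 Partial Repair along the Wasserstein geodesic

### 4.1 The rate of Geometric Repair

Take $t=\pi_1$, and let $Z=\pi_0X_0+\pi_1X_1$, with law $\mu_B$. Geometric Repair with parameter $\lambda\in[0,1]$ produces the conditional laws
$$\mu_{s,\lambda}=\mathcal L\big(\lambda Z+(1-\lambda)X_s\big),\qquad s=0,1.$$

**Theorem 4.1.** *If $\rho_0,\rho_1\le M$ vanish outside $[0,1]^d$, then*
$$d_{TV}(\mu_{0,\lambda},\mu_{1,\lambda})\le C\sqrt M\;\Omega(1-\lambda).$$

Let $\mathcal F(\alpha,K,M)$ be the set of such pairs with $\omega(r)\le Kr^\alpha$ for all $r>0$.

**Theorem 4.2.** *There is $K_0=K_0(d)$ such that, for all $K,M\ge K_0$, $\alpha\in(0,1]$ and $\lambda\in[0,1]$,*
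$$c\,(1-\lambda)^\alpha\le\sup_{\mathcal F(\alpha,K,M)}d_{TV}(\mu_{0,\lambda},\mu_{1,\lambda})\le CK\sqrt{M/\alpha}\;(1-\lambda)^\alpha .$$

By (2.1), the largest value of $1-\lambda$ that guarantees $BER\ge\frac12-\varepsilon$ for all classifiers, throughout the class, is of order $\varepsilon^{1/\alpha}$ as $\varepsilon\to0$. The exponent does not depend on the dimension.

The lower bound is attained by two translates of one density. Up to a constant, then, the singularities of optimal transport never make Geometric Repair less fair than its worst case over translations. It matches the linear guarantee of Random Repair exactly when $\alpha=1$.

### 4.2 Densities of bounded variation

Since fairness is an $L^1$ notion, one might prefer to measure the smoothness of the data in $L^1$ too. For the uniform laws considered in [11, Section 4.2], the distance is indeed linear in $1-\lambda$ near $\lambda=1$. In higher dimensions, however, a bound in $BV$ does not give such a rate.

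**Theorem 4.3.** *Let $d\ge2$. There is a constant $B$, depending only on $d$ and $\pi_1$, with the following property. For every $n$ there are smooth densities $\rho_0,\rho_1$ supported in $[0,1]^d$, with $\|\rho_s\|_\infty+\|\nabla\rho_s\|_1\le B$, such that*
$$\|\nabla\rho_{\pi_1}\|_1\ge n\qquad\text{and}\qquad\lim_{\lambda\to1}\frac{d_{TV}(\mu_{0,\lambda},\mu_{1,\lambda})}{1-\lambda}\ge n.$$

**Remark 4.4.** On bounded subsets of $BV\cap L^\infty$, the worst-case distance is therefore $O(\sqrt{1-\lambda})$, and in general not $O(1-\lambda)$. We do not determine its exact order on this particular class. Our results concern two groups and the population distributions, and the constants we obtain grow exponentially with $d$.

## 5 Appendix

**Proof of Lemma 3.3.** Let $U=-\log m$. For a periodic vector field $\xi$, set $\nabla^*\xi=\xi\cdot\nabla U-\operatorname{div}\xi$. We use the integrated Bochner formula
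$$\int m\,(\nabla^*\xi)(\nabla^*\eta)=\int m\,\big[\xi\cdot D^2U\,\eta+\operatorname{Tr}(D\xi\,D\eta)\big].\tag{5.1}$$
To check it, write the left side as $\int m\,\eta\cdot\nabla(\nabla^*\xi)$ and subtract $\int m\,\nabla^*(D\xi\,\eta)=0$. Related integrations by parts are used in [19].

*Step 1: an identity.* Put
$$v=-Q^{-1}\nabla\log\frac m{\det Q},\qquad w=-P^{-1}\nabla\log\frac m{\det P},\qquad E=|v|_Q^2+|w|_P^2 .$$
The claim is that $\int m|\nabla U|^2\le4d^2\int mE$.

Let $\xi_k=Q^{-1}e_k$ and $\eta_k=P^{-1}e_k$. As $P$ and $Q$ are symmetric Jacobian matrices, Piola's identity says that $(\det Q)\xi_k$ and $(\det P)\eta_k$ are divergence free. Hence
$$\nabla^*\xi_k=v_k,\qquad\nabla^*\eta_k=w_k,\qquad\nabla^*e_k=\partial_kU.$$
Add (5.1) for the pairs $(\xi_k,e_k)$ and $(\eta_k,e_k)$, subtract it for $(\xi_k,\eta_k)$, and sum over $k$. By (3.1) the terms containing $D^2U$ cancel, and we get
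$$\int m\,\big[(v+w)\cdot\nabla U-v\cdot w\big]=\int m\,\mathcal R,\qquad\mathcal R=-\sum_k\operatorname{Tr}(D\xi_k\,D\eta_k).\tag{5.2}$$

*Step 2: a pointwise lower bound on $\mathcal R$.* The tensor $\psi_{ijk}=\partial_kP_{ij}$ is symmetric in all three indices. At a given point, choose an orthonormal basis in which $P=\operatorname{diag}(p_i)$, and put $q_i=1-p_i$. There,
$$\partial_i(\xi_k)_j=\frac{\psi_{ijk}}{q_jq_k},\qquad\partial_j(\eta_k)_i=-\frac{\psi_{ijk}}{p_ip_k},\qquad\mathcal R=\sum_{i,j,k}\frac{\psi_{ijk}^2}{p_i\,q_j\,p_kq_k}.$$
Let $c_{ik}=\psi_{iik}/(p_iq_i\sqrt{p_kq_k})$. Keeping only the triples $(i,k,i)$ and $(k,i,i)$ with $i\ne k$ gives
$$\mathcal R\ge\sum_{i\ne k}(q_ip_k+p_iq_k)\,c_{ik}^2\ge\sum_{i,k}(p_i-p_k)^2c_{ik}^2 .$$
The second inequality holds because $p_iq_k-q_ip_k=p_i-p_k\in(-1,1)$.

Now set $\sigma=\nabla U-Q^2v-P^2w$. From
$$q_kv_k=\partial_kU-\sum_i\frac{\psi_{iik}}{q_i},\qquad p_kw_k=\partial_kU+\sum_i\frac{\psi_{iik}}{p_i},$$
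we obtain
$$\sigma_k=\sum_i\psi_{iik}\Big(\frac{q_k}{q_i}-\frac{p_k}{p_i}\Big)=\sqrt{p_kq_k}\sum_i(p_i-p_k)c_{ik}.$$
By the Cauchy–Schwarz inequality,
$$\Theta:=|\sigma|^2_{(PQ)^{-1}}\le d\,\mathcal R.\tag{5.3}$$

*Step 3: absorption.* Since $P^2+Q^2-I=-2PQ$, the bracket in (5.2) equals $|Qv-Pw|^2+(v+w)\cdot\sigma$. Also,
$$|Qv-Pw|^2+|v+w|_{PQ}^2=E.$$
Thus (5.2) and (5.3) give
$$\frac1d\int m\Theta\le\int m\big(E+\sqrt{E\Theta}\big)\le\Big(1+\frac d2\Big)\int mE+\frac1{2d}\int m\Theta .$$
It follows that $\int m\Theta\le(d+1)^2\int mE$. Finally, $|\sigma|^2\le\Theta/4$ and $|Q^2v+P^2w|^2\le E$. The triangle inequality in $L^2(m)$ yields
$$\int m|\nabla U|^2\le\Big(\frac{d+3}2\Big)^2\int mE\le4d^2\int mE.\qquad\square$$

**Proof of Lemma 3.5.** In this proof only, constants may depend on all the data. Rescale time to remove the factor $t(1-t)$, and put $V=-\log f_0$ and $W=-\log f_1$. The equation is strictly parabolic at an admissible potential, so it has a solution for a short time. Its linearization is
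$$\mathsf L=\partial_\tau-(A^{-1})_{ij}\partial_{ij}+\nabla W(\nabla\varphi)\cdot\nabla .$$
Since $\mathsf L\,\partial_\tau\varphi=0$, the maximum principle bounds $\partial_\tau\varphi$. Hence $\det A$ stays between two positive constants.

By convexity and periodicity, $\zeta=\nabla\varphi-\mathrm{Id}$ is bounded. It satisfies $\mathsf L\zeta=\nabla V-\nabla W(\nabla\varphi)$, so
$$\mathsf L\big(|\zeta|^2/2\big)=\zeta\cdot\mathsf L\zeta-\operatorname{Tr}(A-2I+A^{-1})\le C_1-\operatorname{Tr}A.$$
At a point where $A=\operatorname{diag}(a_i)$ and $a_1$ is the largest eigenvalue,
$$\mathsf L\log\varphi_{11}=\frac{V_{11}}{a_1}-a_1W_{11}-\sum_{i,j}\frac{\varphi_{ij1}^2}{a_ia_ja_1}+\sum_i\frac{\varphi_{11i}^2}{a_ia_1^2}\le C_2\,(a_1^{-1}+a_1).$$

Consider the maximum of $\log\varphi_{ee}+(C_2+1)|\zeta|^2/2$ over space, unit vectors $e$ and a compact time interval. If it is attained at a positive time, these two inequalities give $a_1\le C_2/a_1+(C_2+1)C_1$ there. So $A$ is bounded above, and also below by the bound on its determinant.

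The equation is therefore uniformly parabolic, and it is concave in $D^2\varphi$. The parabolic Evans–Krylov and Schauder estimates bound all higher derivatives, so the solution continues for all time. $\square$

**Proof of Proposition 3.4.** Run (3.2) from the given potential $\varphi$. The objects $x,y,P,Q$ now depend on $(\tau,z)$, and time derivatives are taken at fixed $z$. Define
$$F_0=f_0(x)\det Dx,\qquad F_1=f_1(y)\det Dy,\qquad u=\log(F_1/F_0).$$
Then $F_0$ and $F_1$ are probability densities in $z$, and $u$ is the right side of (3.2) evaluated at $x(\tau,z)$.

Let $M'=M/\min(t,1-t)^d$. We have $F_0\le M'\det Q$ and $F_1\le M'\det P$, and all eigenvalues of $P$ and $Q$ lie in $(0,1)$. Hence, as quadratic forms,
$$F_0Q^{-1}\le M'I,\qquad F_1P^{-1}\le M'I.\tag{5.4}$$
In particular $F_0,F_1\le M'$. In the same way, $\rho_t\le M'$.

*Step 1: dissipation.* Differentiate the relations $y=\nabla_x\varphi(\tau,x)$ and $(1-t)x+ty=z$ in $\tau$, and use $\nabla_x=((1-t)I+tA)\nabla_z$. This gives
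$$(1-t)\,\partial_\tau x=-\nabla u,\qquad t\,\partial_\tau y=\nabla u.$$
By Piola's identity,
$$\partial_\tau F_0=-\operatorname{div}(F_0Q^{-1}\nabla u),\qquad\partial_\tau F_1=\operatorname{div}(F_1P^{-1}\nabla u).\tag{5.5}$$
Integrating by parts and using (3.1), we find
$$\frac d{d\tau}\|\sqrt{F_0}-\sqrt{F_1}\|_2^2=-\frac12\mathcal D(\tau),\qquad\mathcal D(\tau)=\int\sqrt{F_0F_1}\,|\nabla u|^2_{(PQ)^{-1}}.$$

At $\tau=0$ we have $\rho_t=\rho_0(x)\det Dx=\rho_1(y)\det Dy$. A change of variables then gives
$$\|\sqrt{F_s(0)}-\sqrt{\rho_t}\|_2=\|\sqrt{f_s}-\sqrt{\rho_s}\|_2,\qquad s=0,1.\tag{5.6}$$
So the initial distance between $\sqrt{F_0}$ and $\sqrt{F_1}$ is at most $\delta$. Consequently there is $\tau_*\in[0,r^2]$ such that
$$\int_0^\infty\mathcal D\,d\tau\le2\delta^2,\qquad\mathcal D(\tau_*)\le2\delta^2/r^2.\tag{5.7}$$

*Step 2: a smooth approximation.* Let $\theta=F_1/(F_0+F_1)$, so that $\nabla\theta=\theta(1-\theta)\nabla u$. Consider the harmonic mean
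$$m=\frac{2F_0F_1}{F_0+F_1}=2\theta F_0=2(1-\theta)F_1 .$$
It lies between $F_0$ and $F_1$, and it satisfies $m\le\sqrt{F_0F_1}$ and $m\le2\min(F_0,F_1)$. Moreover,
$$\nabla\log\frac m{\det Q}=\frac{Q\,(\nabla\log f_0)(x)}{1-t}+(1-\theta)\nabla u,$$
$$\nabla\log\frac m{\det P}=\frac{P\,(\nabla\log f_1)(y)}t-\theta\,\nabla u .$$
Since $P,Q\le I$, Lemma 3.3 and (3.1) give
$$\int\frac{|\nabla m|^2}m\le4d^2\Big(\frac{4\,\mathcal I(f_0)}{(1-t)^2}+\frac{4\,\mathcal I(f_1)}{t^2}+2\mathcal D\Big).$$
Write $m_0$ and $m_*$ for $m$ at times $0$ and $\tau_*$. Using $m\le M'$ and (5.7),
$$\|\nabla m_*\|_2^2\le CM'\big(\mathcal I(f_0)+\mathcal I(f_1)+\delta^2/r^2\big).\tag{5.8}$$
Since $m_0$ lies between $F_0(0)$ and $F_1(0)$, (5.6) gives
$$\|m_0-\rho_t\|_2\le2\sqrt{M'}\,\delta.\tag{5.9}$$

*Step 3: the motion of $m$.* We have $\partial_\tau m=2\theta^2\partial_\tau F_0+2(1-\theta)^2\partial_\tau F_1$. By (5.5),
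$$\partial_\tau m=\operatorname{div}j+2\theta(1-\theta)\,m\,|\nabla u|^2_{(PQ)^{-1}},\qquad j=m\big((1-\theta)P^{-1}-\theta Q^{-1}\big)\nabla u.$$
The source term is nonnegative, and its integral is at most $\mathcal D/2$. By (5.4), both $mP^{-1}$ and $mQ^{-1}$ are at most $2M'I$. Therefore
$$|j|^2\le(1-\theta)|mP^{-1}\nabla u|^2+\theta\,|mQ^{-1}\nabla u|^2\le2M'\,m\,|\nabla u|^2_{(PQ)^{-1}},$$
and $\|j\|_2^2\le2M'\mathcal D$. Integrating over $[0,\tau_*]$ and using (5.7), we obtain
$$m_*-m_0=\operatorname{div}J+\Sigma,\qquad\|J\|_2\le2\sqrt{M'}\,r\delta,\qquad\Sigma\ge0,\qquad\int\Sigma\le\delta^2.\tag{5.10}$$

*Step 4: comparison at scale $r$.* Let $H$ denote convolution with $\gamma_{r/\sqrt2}$, so that $H^2$ is convolution with $\gamma_r$. Since $|\xi|e^{-r^2|\xi|^2/4}\le1/r$, the operators $\nabla H$ and $H\operatorname{div}$ have norm at most $1/r$ on $L^2$.

The source $\Sigma$ is controlled only in $L^1$, but its sign gives an $L^2$ bound on $H\Sigma$. Indeed, $H\Sigma\ge0$ and $H(m_*-m_0)\le M'$, so by (5.10),
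$$\|H\Sigma\|_2^2=\int H\Sigma\cdot\big(H(m_*-m_0)-H\operatorname{div}J\big)\le M'\delta^2+2\sqrt{M'}\,\delta\,\|H\Sigma\|_2 .$$
Hence $\|H\Sigma\|_2\le3\sqrt{M'}\delta$. Together with (5.9) and (5.10), this gives $\|H(\rho_t-m_*)\|_2\le7\sqrt{M'}\delta$. Thus
$$\|\nabla H^2\rho_t\|_2\le\|\nabla m_*\|_2+7\sqrt{M'}\,\delta/r,$$
and (5.8) completes the proof. $\square$

**Proof of Theorem 3.1.** We first show that, for every $r>0$,
$$\int_{\mathbb R^d}|\xi|^2e^{-r^2|\xi|^2}|\hat\rho_t(\xi)|^2\,d\xi\le CM\,\frac{\omega(r)^2}{r^2}.\tag{5.11}$$

*Step 1: mollified marginals.* Suppose that $\rho_0,\rho_1$ are supported in a cube of side $\ell$. Regard them as densities on $\mathbb T$, with $L\ge3\ell$. Passing to the quotient does not increase Hellinger distances, so $\omega$ still bounds their moduli. Take $f_s=\gamma_r*\rho_s$, which is smooth, positive and at most $M$.

Let $N$ be a standard Gaussian vector. Put $G(x)=\sqrt{\rho_s(x-rN)}$ and $\bar G=\mathbb EG$. Then $f_s=\mathbb EG^2\ge\bar G^2$, so
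$$\|\sqrt{\rho_s}-\sqrt{f_s}\|_2^2\le2-2\int\sqrt{\rho_s}\,\bar G=\mathbb E\|\sqrt{\rho_s}-G\|_2^2\le C\omega(r)^2 .$$
Next,
$$\nabla f_s=-r^{-1}\mathbb E\big[N(G-\bar G)(G+\bar G)\big],\qquad\mathbb E(G+\bar G)^2\le4f_s .$$
As $\|G-\bar G\|_2\le(1+|N|+\sqrt d)\,\omega(r)$, the Cauchy–Schwarz inequality gives
$$\mathcal I(f_s)\le4r^{-2}\,\mathbb E\big[|N|^2\|G-\bar G\|_2^2\big]\le C\omega(r)^2/r^2 .$$

*Step 2: rough data.* Let $\rho_s^n=\gamma_{1/n}*\rho_s$ on $\mathbb T$. These densities are smooth, positive and at most $M$, and $\sqrt{\rho_s^n}\to\sqrt{\rho_s}$ in $L^2$.

By Cordero-Erausquin's theorem [9] and Schauder theory, the optimal map between two smooth positive densities on a flat torus is the gradient of an admissible potential. It moves each point along a shortest geodesic. So Proposition 3.4 applies to $\rho_0^n,\rho_1^n,f_0,f_1$.

Any weak limit of the optimal plans is optimal between $\rho_0$ and $\rho_1$ on $\mathbb T$. On the cube the torus distance is the Euclidean one, so this limit is the Euclidean optimal plan. Geodesic interpolation is continuous near the product of the cube with itself. Hence $\rho_t^n\to\rho_t$ weakly, and Step 1 gives
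$$L^{-d}\sum_{\xi\in(2\pi/L)\mathbb Z^d}|\xi|^2e^{-r^2|\xi|^2}|\hat\rho_t(\xi)|^2=\|\nabla(\gamma_r*\rho_t)\|_{L^2(\mathbb T)}^2\le CM\frac{\omega(r)^2}{r^2}.$$
Letting $L\to\infty$ in this Riemann sum proves (5.11) for compact supports.

For general supports, replace $\rho_s$ by the normalization of $\chi(\cdot/R)^2\rho_s$, where $0\le\chi\le1$ is a smooth cutoff equal to $1$ near the origin. As $R\to\infty$, these densities converge to $\rho_s$ in $W_2$. They are at most $(1+o(1))M$, and their modulus is at most $(1+o(1))(\omega(r)+Cr/R)$. Their barycenters converge weakly to $\rho_t$, so Fatou's lemma gives (5.11).

*Step 3: summing over scales.* Multiply (5.11) by $2r$ and integrate over $0<r<|h|$:
$$\int\big(1-e^{-|h|^2|\xi|^2}\big)|\hat\rho_t(\xi)|^2\,d\xi\le CM\,\Omega(|h|)^2 .$$
Since $|e^{ih\cdot\xi}-1|^2\le5(1-e^{-|h|^2|\xi|^2})$, Plancherel's theorem concludes the proof. $\square$

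**Proof of Theorem 4.1.** Put $\eta=1-\lambda$ and $\rho=\rho_{\pi_1}$. Translation by $e_1$ moves the unit cube off itself, so $\omega(1)=2\sqrt2$. It follows that $\omega(r)\ge\sqrt2\,r$ for $r\le1$, and $\Omega(\eta)\ge\eta$. As $M\ge1$, it suffices to treat $\eta\le c$.

The support of the optimal plan is monotone. For two of its points,
$$|z-z'|^2\ge\pi_0^2|x-x'|^2+\pi_1^2|y-y'|^2 .$$
Thus $X_s-Z$ is a Lipschitz function of $Z$. Extend this function to a field $\zeta_s$ on $\mathbb R^d$ whose supremum and Lipschitz constant are at most $C$. Then $\mu_{s,\lambda}=\Phi_\sharp\mu_B$, where $\Phi=\mathrm{Id}+\eta\zeta_s$.

For $\eta'\le\eta\le c$, the map $\mathrm{Id}+\eta'\zeta_s$ is a bi-Lipschitz bijection with Jacobian $1+O(\eta)$. So for every smooth, compactly supported probability density $k$,
$$\|\Phi_\sharp k-k\|_1=\int|k-(k\circ\Phi)\det D\Phi|\le C\eta\,(1+\|\nabla k\|_1).$$

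Take for $k$ the convolution of $\rho$ with a standard mollifier supported in the ball of radius $\eta$. Since $\rho$ is supported in the unit cube, Theorem 3.1 gives
$$\|k-\rho\|_1+\eta\|\nabla k\|_1\le C\sup_{|h|\le\eta}\|\rho(\cdot+h)-\rho\|_1\le C\sqrt M\,\Omega(\eta).$$
Pushing forward contracts the $L^1$ distance. Therefore
$$\|\Phi_\sharp\rho-\rho\|_1\le2\|k-\rho\|_1+\|\Phi_\sharp k-k\|_1\le C\sqrt M\,\Omega(\eta).$$
Adding the bounds for $s=0$ and $s=1$ proves the theorem. $\square$

**Proof of Theorem 4.2.** The upper bound is Theorem 4.1. For the lower bound, let $\lambda<1$ and $h=(1-\lambda)/2$. Fix a nonnegative $\beta\in C_c^\infty((0,\frac12)^d)$ with $\int\beta^2=1$, and set
$$\rho_0(x)=\kappa\,\beta(x)^2\Big(1+\tfrac12h^\alpha\cos(\pi x_1/h)\Big),\qquad\rho_1=\rho_0(\cdot-e_1/2),$$
where $\kappa\in[2/3,2]$ is the normalizing constant. These densities are at most $C$, and
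$$\omega(r)\le C\big(\min(r,1)+\min(h^\alpha,rh^{\alpha-1})\big)\le Cr^\alpha .$$
Here $C$ depends only on $d$, so the pair belongs to $\mathcal F(\alpha,K_0,K_0)$ for a suitable $K_0$.

The optimal map is a translation, and $\mu_{1,\lambda}$ is the translate of $\mu_{0,\lambda}$ by $he_1$. Write $\Delta$ for their total variation distance. Translation by $he_1$ reverses the sign of the cosine, so
$$2\Delta\ge\kappa h^\alpha\int\beta^2|\cos(\pi x_1/h)|\,dx-Ch\ge ch^\alpha-Ch.$$
The last step holds because the integral is positive, continuous in $h$, and tends to $2/\pi$ as $h\to0$.

The first coordinate takes values in $[0,1]$, and its means under the two laws differ by $h$. Hence also $\Delta\ge h$. Combining the two bounds gives $(2+C)\Delta\ge ch^\alpha$. $\square$

**Proof of Theorem 4.3.** We use Ornstein's theorem [22] (see also [2]). It states that if $\mathsf P_0,\dots,\mathsf P_k$ are homogeneous constant-coefficient differential operators of the same order, and
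$$\|\mathsf P_0u\|_1\le C\sum_{j\ge1}\|\mathsf P_ju\|_1\qquad\text{for all }u\in C_c^\infty(\mathbb R^d),$$
then $\mathsf P_0$ is a linear combination of $\mathsf P_1,\dots,\mathsf P_k$.

*Step 1: perturbing an affine map.* Put $t=\pi_1$. Fix a smooth density $\rho_0$ supported in $(0,\frac12)^d$ and equal to a positive constant on an open cube $K_1$ with center $x_0$. Let $A=\operatorname{diag}(\frac12,1,\dots,1)$. For $u\in C_c^\infty(K_1)$ with small $C^2$ norm, define
$$T(x)=Ax+\tfrac14e_2+\nabla u(x),\qquad\rho_1=T_\sharp\rho_0 .$$
The map $T$ is the gradient of a strongly convex function, so it is optimal and a diffeomorphism. It is affine outside $K_1$, so $\rho_1$ is supported in $[0,1]^d$. Also $\rho_1\le C$.

For $\vartheta\in[0,1]$, put
$$T_\vartheta=(1-\vartheta)\mathrm{Id}+\vartheta T,\qquad A_\vartheta=(1-\vartheta)I+\vartheta A,\qquad\mathsf L_\vartheta u=\operatorname{Tr}(A_\vartheta^{-1}D^2u).$$
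The interpolating densities satisfy
$$\rho_\vartheta\circ T_\vartheta=\frac{\rho_0}{\det(A_\vartheta+\vartheta D^2u)}.\tag{5.12}$$
On $K_1$, the gradient of the right side is
$$-\vartheta\rho_0(\det A_\vartheta)^{-1}\nabla\mathsf L_\vartheta u+O(|D^2u||D^3u|).$$
Differentiating (5.12) in $\vartheta$ gives
$$(\partial_\vartheta\rho_\vartheta)\circ T_\vartheta=-(T-\mathrm{Id})\cdot(\nabla\rho_\vartheta)\circ T_\vartheta+O(1).$$
Let $\nu(x)=A_t^{-1}\big((A-I)x+\frac14e_2\big)$, which never vanishes. Whenever $\|u\|_{C^2}\|D^3u\|_1\le1$, we obtain
$$\|\nabla\rho_1\|_1\le C\big(1+\|\nabla\mathsf L_1u\|_1\big),\tag{5.13}$$
$$\min\big(\|\nabla\rho_t\|_1,\|\partial_t\rho_t\|_1\big)\ge c\,\|\nu\cdot\nabla\mathsf L_tu\|_1-C.\tag{5.14}$$

*Step 2: choosing $u$.* Since $d\ge2$, the form $\xi\cdot A^{-1}\xi$ is irreducible over $\mathbb R$ and is not proportional to $\xi\cdot A_t^{-1}\xi$. It therefore does not divide $(\nu(x_0)\cdot\xi)(\xi\cdot A_t^{-1}\xi)$. So $\nu(x_0)\cdot\nabla\mathsf L_t$ is not a linear combination of the operators $\partial_j\mathsf L_1$.

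By Ornstein's theorem and scaling, for any $n'$ there is $u_0\in C_c^\infty((0,1)^d)$ with
$$\|\nabla\mathsf L_1u_0\|_1\le1,\qquad\|\nu(x_0)\cdot\nabla\mathsf L_tu_0\|_1\ge n'.$$
Choose a cube in $K_1$, centered at $x_0$ and of side $\ell$, on which $|\nu-\nu(x_0)|\,\|\nabla\mathsf L_tu_0\|_1\le1$. Divide it into $k^d$ cubes $x_j+(0,\varepsilon)^d$, where $\varepsilon=\ell/k$, and set
$$u(x)=\ell^{-d}\varepsilon^3\sum_ju_0\big((x-x_j)/\varepsilon\big).$$
Every homogeneous constant-coefficient operator of order three has the same $L^1$ norm on $u$ as on $u_0$, while $\|u\|_{C^2}\to0$ as $k\to\infty$.

For large $k$, (5.13) bounds $\|\nabla\rho_1\|_1$ independently of $n'$, and the right side of (5.14) is at least $c(n'-1)-C$.

Finally, $\mu_{0,\lambda}$ and $\mu_{1,\lambda}$ are the interpolants at times $\lambda\pi_1$ and $1-\lambda\pi_0$. These times differ by $1-\lambda$ and tend to $t$. By smoothness and compact support,
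$$\lim_{\lambda\to1}\frac{d_{TV}(\mu_{0,\lambda},\mu_{1,\lambda})}{1-\lambda}=\frac12\|\partial_t\rho_t\|_1 .$$
Taking $n'$ large completes the proof. $\square$

## References

[1] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43, 2011.

[2] B. Kirchheim and J. Kristensen. On rank one convex functions that are homogeneous of degree one. *Arch. Ration. Mech. Anal.* 221, 2016.

[3] R. J. Berman. The Sinkhorn algorithm, parabolic optimal transport and geometric Monge–Ampère equations. *Numer. Math.* 145, 2020.

[4] C. Brizzi and L. Portinale. On the $q$-integrability of $p$-Wasserstein barycenters. arXiv:2602.18293.

[5] L. A. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.* 5, 1992.

[6] G. Carlier, K. Eichinger and A. Kroshnin. Entropic-Wasserstein barycenters: PDE characterization, regularity and CLT. arXiv:2012.10701.

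[7] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. arXiv:2006.08172.

[8] E. Chzhen and N. Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. *Ann. Statist.* 50, 2022.

[9] D. Cordero-Erausquin. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris* 329, 1999.

[10] N. Deb, Y.-H. Kim, S. Pal and G. Schiebinger. Wasserstein mirror gradient flow as the limit of the Sinkhorn algorithm. Preprint, 2023.

[11] E. del Barrio, F. Gamboa, P. Gordaliza and J.-M. Loubes. Obtaining fairness using optimal transport theory. arXiv:1806.03195.

[12] A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* 172, 2023.

[13] F. Farokhi. Optimal pre-processing to achieve fairness and its relationship with total variation barycenter. arXiv:2101.06811.

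[14] M. Feldman, S. Friedler, J. Moeller, C. Scheidegger and S. Venkatasubramanian. Certifying and removing disparate impact. *KDD*, 2015.

[15] A. Figalli and Y.-H. Kim. Partial regularity of Brenier solutions of the Monge–Ampère equation. *Discrete Contin. Dyn. Syst.* 28, 2010.

[16] N. Gozlan, H. Malamut and I. Waldspurger. Functional inequalities along Wasserstein geodesics. arXiv:2609.39252.

[17] Y.-H. Kim, J. Streets and M. Warren. Parabolic optimal transport equations on manifolds. *Int. Math. Res. Not.*, 2012.

[18] J. Kitagawa. A parabolic flow toward solutions of the optimal transportation problem on domains with boundary. *J. Reine Angew. Math.* 672, 2012.

[19] A. V. Kolesnikov. On Sobolev regularity of mass transport and transportation inequalities. arXiv:1007.1103.

[20] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.

[21] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.

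[22] D. Ornstein. A non-inequality for differential operators in the $L_1$ norm. *Arch. Ration. Mech. Anal.* 11, 1962.

[23] L. Tartar. Interpolation non linéaire et régularité. *J. Funct. Anal.* 9, 1972.

[24] C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

[25] S. Xu and T. Strohmer. Fair data representation for machine learning at the Pareto frontier. arXiv:2201.00292.

[26] Q. Zhao and Z. Nie. Total variation regularized barycenters in Wasserstein space. arXiv:2611.10639.

[27] Q. Zhou and J. Marecek. Group-blind optimal transport to group parity and its constrained variants. arXiv:2310.11407.

[28] M. Zobel and A. Munk. Structure preservation of 2-Wasserstein barycenters on the real line with applications to log-concave distributions. arXiv:2611.30633.
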